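\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\mathbf{var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\title{All Variance Inequalities for Instruments and Outcome Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Adjusting for outcome predictors lowers the semi-parametric efficiency bound for the average treatment effect (ATE), and adjusting for instruments raises it. This is the main result of Zhou and Jia (2021). We strengthen it to a necessary and sufficient condition. Tabulate the bound over all subsets of the instruments and all subsets of the predictors. A positive table arises from some distribution if and only if it is a sum of products of a nonnegative increasing function of the instrument set and a nonnegative decreasing function of the predictor set. This yields inequalities that no comparison of two adjustment sets implies, among them the Bell inequalities, and shows that nothing further is true. We also solve the problem when the predictors form independent groups. The possible tables are then described exactly by tensor products of orthogonal projections, as quantum correlations are. Finally, we study the question, raised by Zhou and Jia, of a general criterion for harmful covariates. Allowing covariates to be recorded on random subsamples, we give complete criteria in their model. With two independent groups of predictors, we deduce from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ that no algorithmic criterion exists, even for one binary instrument and a known propensity score.
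\end{abstract}

\section{Introduction}
\noindent In an observational study there are usually many sets of covariates that remove confounding. They identify the same average treatment effect (ATE) but give estimators of different precision. Two rules guide the choice: include the variables that predict only the outcome, and leave out those that predict only the treatment. Hahn (2004)\cite{Hahn2004} studied the corresponding efficiency bounds, and Brookhart et al.\ (2006)\cite{Brookhart} supported the rules by simulation. Zhou and Jia (2021)\cite{ZJ} proved them for a model with instruments, confounders and outcome predictors. They ended by asking whether a general criterion can separate the covariates that harm efficiency from the others.

The strongest extensions concern causal graphs. Henckel et al.\ (2022)\cite{HPM} gave a criterion for comparing two adjustment sets in linear models and found an optimal set. Rotnitzky and Smucler (2020)\cite{RS} did the same for non-parametric estimators, with exact formulas for the differences in variance. Smucler et al.\ (2022)\cite{SSR} and Runge (2021)\cite{Runge} allowed hidden variables. A recent preprint\cite{Uniform} gives a complete graphical characterization of uniformly optimal non-parametric adjustment, and Okubo (2026)\cite{Okubo} treats other estimands. These results order pairs of sets or identify a best set. They do not determine which values the bounds of several sets can take together.

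We answer that question exactly for the model of Zhou and Jia, with any number of instruments and predictors (Theorem 1). Their two rules are the necessity half of the cases with no instruments and with no predictors. As soon as both kinds of covariate are present, there are further inequalities. With two of each, the complete list includes the Bell inequalities of Clauser and Horne (1974)\cite{CH}. We then allow the predictors to form independent groups and again find the exact answer (Theorem 2). It can be described by finitely many linear inequalities only when at most one group has more than one member (Theorem 3).

Inequalities among several bounds are needed even to compare two covariates, if some measurements are taken on only part of the sample. For such comparisons we obtain complete criteria in the model of Zhou and Jia (Theorem 4). One additional independence assumption makes the problem undecidable (Theorem 5), although the model is still a causal graph without hidden variables.

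Several ideas come from elsewhere. Cover and Van Campenhout (1977)\cite{Cover} showed that, in classification, monotonicity is the only constraint on how subsets of measurements are ranked. Our constructions use additive secret sharing, as in Benaloh and Leichter (1990)\cite{BL}. For mutually independent predictors and no instruments, Theorem 2 reduces to the variance decomposition of Efron and Stein (1981)\cite{ES}. Theorem 5 rests on the work of Ji et al.\ (2020)\cite{MIP}. Li (2023)\cite{Li} proved that implication among arbitrary conditional independence statements is undecidable; here those statements have one fixed, simple form. Bell inequalities are known in causal inference as constraints on probabilities, see Robins et al.\ (2015)\cite{RVG}. We are not aware of an earlier appearance of them, or of quantum correlations, as constraints on efficiency bounds.

Section 2 sets up the model. Section 3 contains the two characterizations, and Section 4 applies them to the comparison of covariates. Section 5 works out two examples and Section 6 discusses the scope of the results. The longer proofs are collected in the Appendix.

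\section{Preliminaries}

\subsection{Causal Inference}
\noindent Let $D\in\{0,1\}$ be the treatment, $Y^T$ and $Y^C$ the potential outcomes, and $Y=DY^T+(1-D)Y^C$ the observed outcome. Put $\Delta=Y^T-Y^C$, so that the ATE is $\beta=\E\Delta$. All variables take values in standard Borel spaces.

For a covariate $Z$, write $p(Z)=\E[D\mid Z]$, $\beta(Z)=\E[\Delta\mid Z]$, $\sigma_T^2(Z)=\var(Y^T\mid Z)$ and $\sigma_C^2(Z)=\var(Y^C\mid Z)$. If $(Y^T,Y^C)\perp D\mid Z$ and $0<p(Z)<1$, the efficiency bound of Hahn (1998)\cite{Hahn1998} is
\begin{equation}\label{hahn}
\E\left[\frac{\sigma_T^2(Z)}{p(Z)}+\frac{\sigma_C^2(Z)}{1-p(Z)}+(\beta(Z)-\beta)^2\right].
\end{equation}
Under regularity conditions, it is the asymptotic variance of the non-parametric imputation and weighting estimators that adjust for $Z$ \cite{Hahn1998,HIR}. As in \cite{ZJ}, ``the bound'' always means (\ref{hahn}).

\subsection{Covariates and Assumptions}
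\noindent The covariates are instruments $I=(I_1,\dots,I_k)$, confounders $U$, and outcome predictors $C=(C_1,\dots,C_l)$. Let $[k]=\{1,\dots,k\}$. For $A\subseteq[k]$ and $B\subseteq[l]$, let $V(A,B)$ be the bound for $Z=(I_A,U,C_B)$. We call the function $V$ the \emph{profile} of the distribution.

\begin{assumption}
$(I,D)\perp(C,Y^T,Y^C)\mid U$.
\end{assumption}
\begin{assumption}
$0<p(I,U)<1$ almost surely, $Y^T$ and $Y^C$ are square integrable, and all $V(A,B)$ are finite.
\end{assumption}

\begin{remark}
Zhou and Jia assume $(Y^T,Y^C)\perp D\mid I,U,C$, together with $C\perp D\mid I,U$, $I\perp(U,C)$ and $(Y^T,Y^C)\perp I\mid U,C$. By the usual rules of conditional independence, these are jointly equivalent to Assumption 1 and $I\perp U$.
\end{remark}

\begin{lemma}
Under Assumptions 1 and 2, every $Z=(I_A,U,C_B)$ satisfies unconfoundedness and overlap. Its propensity score is $p_A=\E[p(I,U)\mid I_A,U]$, and the law of $(Y^T,Y^C)$ given $(Z,D)$ depends only on $(U,C_B)$.
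\end{lemma}
\begin{proof}
Given $U$, the blocks $(I_A,D)$ and $(C_B,Y^T,Y^C)$ are independent, so conditioning on part of one does not affect the other. A conditional mean of a variable with values in $(0,1)$ lies in $(0,1)$.
\end{proof}

\subsection{Notation}
\begin{itemize}
\item ``Increasing'' and ``decreasing'' refer to set inclusion and are meant weakly. In examples we write $1$ for $\{1\}$ and $12$ for $\{1,2\}$.
\item $\cA$ denotes an \emph{up-set}, a family of subsets of $[k]$ closed under taking supersets. $\cB$ denotes a \emph{down-set}, a family of subsets of $[l]$ closed under taking subsets. A family is \emph{trivial} if it is empty or contains every subset.
\item $h_T(A)=\E[1/p_A\mid U]-1/p_\emptyset$ and $h_C(A)=\E[1/(1-p_A)\mid U]-1/(1-p_\emptyset)$.
\item $v_R(B)=\E[\var(R\mid U,C_B)\mid U]$ for a variable $R$. We write $v_T$ and $v_C$ when $R=Y^T$ and $R=Y^C$.
\item $S=\sqrt{(1-p_\emptyset)/p_\emptyset}\,Y^T+\sqrt{p_\emptyset/(1-p_\emptyset)}\,Y^C$.
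\end{itemize}
By decomposition into level sets, a nonnegative increasing function is a nonnegative combination of indicators of up-sets. The same holds for decreasing functions and down-sets.

\section{Main Results}

\subsection{Previous Results}
\noindent Theorems 4 and 5 of Zhou and Jia (2021)\cite{ZJ} say that
\begin{equation}\label{mono}
V(A,B')\le V(A,B)\le V(A',B)\qquad\text{for }A\subseteq A',\ B\subseteq B'.
\end{equation}
The following identity combines the calculations behind (\ref{mono}). It is a rearrangement of the variance formulas in \cite{RS,ZJ}, and we do not claim it as new. We use the convention $0\cdot\infty=0$.

\begin{lemma}
Under Assumptions 1 and 2,
\begin{equation}\label{decomp}
V(A,B)=\var(\Delta)+\E\big[v_S(B)+h_T(A)v_T(B)+h_C(A)v_C(B)\big].
\end{equation}
Almost surely, $h_T$ and $h_C$ are nonnegative and increasing, and $v_S$, $v_T$ and $v_C$ are nonnegative and decreasing.
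\end{lemma}
\begin{proof}
By Lemma 1, $\sigma_T^2(Z)$ and $p(Z)$ are independent given $U$. Hence
\[
\E[\sigma_T^2(Z)/p(Z)\mid U]=v_T(B)\,(1/p_\emptyset+h_T(A)),
\]
and likewise for the controls. Also $\E(\beta(Z)-\beta)^2=\var(\Delta)-\E v_\Delta(B)$. Expanding the squares gives $v_T/p_\emptyset+v_C/(1-p_\emptyset)-v_\Delta=v_S$, which proves (\ref{decomp}). The claims about $h_T$ and $h_C$ follow from Jensen's inequality, since $p_A=\E[p_{A'}\mid I_A,U]$ for $A\subseteq A'$. The others follow from the law of total variance.
\end{proof}

\subsection{Joint Effect of Instruments and Predictors}
\noindent Our first theorem identifies the set of profiles. By (\ref{mono}), a profile is strictly positive except in the degenerate case $V(\emptyset,[l])=0$.

\begin{theorem}
Under Assumptions 1 and 2, every profile has the form
\begin{equation}\label{rect}
V(A,B)=\sum_{\cA,\cB}\lambda_{\cA,\cB}\,\one\{A\in\cA\}\,\one\{B\in\cB\},\qquad\lambda_{\cA,\cB}\ge0,
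\end{equation}
where the sum is over up-sets and down-sets. Conversely, every strictly positive function of this form is the profile of a distribution satisfying Assumptions 1 and 2 and $I\perp U$.
\end{theorem}
(Proof in Appendix)

Thus a linear inequality among the bounds is valid if and only if it holds for the finitely many functions $\one_{\cA\times\cB}$. There is no further constraint on positive profiles, linear or otherwise.

To list the inequalities in small cases, define
\[
H(A,B)=\big[V(A,B)-V(\emptyset,B)\big]-\big[V(A,[l])-V(\emptyset,[l])\big].
\]
This is the part of the harm done by $I_A$ that would disappear if the predictors outside $B$ were included. If $V=\one_{\cA\times\cB}$, then $H=V$ when both families are nontrivial, and $H=0$ otherwise.

\begin{corollary}
Every profile satisfies, for $A\subseteq A'$ and $B\subseteq B'$,
\begin{equation}\label{subst}
V(A',B)-V(A,B)\ \ge\ V(A',B')-V(A,B').
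\end{equation}
If $\min(k,l)\le1$, a positive function is a profile if and only if it satisfies (\ref{mono}) and (\ref{subst}). If $k=l=2$, it is a profile if and only if it satisfies (\ref{mono}), (\ref{subst}) and
\begin{equation}\label{bell}
0\le H(i,\emptyset)+H(12,j)-H(i,j)-H(i,j')-H(i',j)+H(i',j')\le H(12,\emptyset)
\end{equation}
for all $i,j\in\{1,2\}$, where $i'=3-i$ and $j'=3-j$.
\end{corollary}
(Proof in Appendix)

Inequality (\ref{subst}), which can also be read from (\ref{decomp}), says that instruments do less harm when more predictors are included. The inequalities (\ref{bell}) are those of Clauser and Horne. Section 5 shows that they do not follow from (\ref{mono}) and (\ref{subst}).

Two natural ways of strengthening the assumptions change the picture very little.

\begin{prop}
Let $V$ have the form (\ref{rect}).
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1/2)$ there is a constant $c$ such that $V+c$ is the profile of a distribution with $\eta\le p(I,U)\le1-\eta$.
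\item[(b)] $V$ is a limit of profiles of distributions in which the instruments are binary and $I_1,\dots,I_k,U$ are mutually independent.
\end{enumerate}
\end{prop}
(Proof in Appendix)

\subsection{Effect of Independent Predictors}
\noindent By Proposition 1, independence among the instruments adds no linear inequality. Independence among the predictors does. Fix a partition of $[l]$ into groups $G_1,\dots,G_m$. For $m=1$ the following assumption is no restriction.

\begin{assumption}
$C_{G_1},\dots,C_{G_m}$ are mutually independent given $U$.
\end{assumption}

For each group $g$, take a separable complex Hilbert space $\cH_g$ and orthogonal projections $P^g_B$, $B\subseteq G_g$, whose ranges increase with $B$. For $B\subseteq[l]$ put $P_B=P^1_{B\cap G_1}\otimes\dots\otimes P^m_{B\cap G_m}$. Let $\cQ$ be the set of all functions
\begin{equation}\label{Q}
q(B)=\|\psi\|^2-\|P_B\psi\|^2,\qquad\psi\in\cH_1\otimes\dots\otimes\cH_m,
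\end{equation}
as the spaces, the projections and the vector vary. Let $\cK$ be the set of all functions
\begin{equation}\label{K}
V(A,B)=\sum_{\cA}\one\{A\in\cA\}\,q_{\cA}(B),\qquad q_{\cA}\in\cQ.
\end{equation}

\begin{theorem}
Under Assumptions 1--3, every profile belongs to $\cK$. Conversely, every strictly positive member of $\cK$ is the profile of a distribution satisfying Assumptions 1--3 and $I\perp U$.
\end{theorem}
(Proof in Appendix)

To see what this implies, suppose that $1,2\in G_1$ and $3,4\in G_2$. Fix $A$ and omit it from the notation. For $B\subseteq\{1,2\}$, $B'\subseteq\{3,4\}$, $i\in\{1,2\}$ and $j\in\{3,4\}$, put
\begin{align*}
J(B,B')&=V(B)+V(B')-V(\emptyset)-V(B\cup B'),\\
\gamma_{ij}&=4J(i,j)-2J(i,34)-2J(12,j)+J(12,34).
\end{align*}
Here $J(B,B')$ is the amount by which the joint gain from $C_B$ and $C_{B'}$ exceeds the sum of their separate gains.

\begin{theorem}
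The set $\cK$ is a polyhedral cone if and only if at most one group has more than one member. If $1,2\in G_1$ and $3,4\in G_2$, then every $V\in\cK$ satisfies
\begin{equation}\label{circle}
\sqrt{(\gamma_{13}+\gamma_{14})^2+(\gamma_{23}-\gamma_{24})^2}\le2J(12,34),
\end{equation}
and equality is attained by profiles with $J(12,34)>0$.
\end{theorem}
(Proof in Appendix)

Inequality (\ref{circle}) is the counterpart of the quadratic form, due to Uffink (2002)\cite{Uffink}, of the bound of Tsirelson (1980)\cite{Tsirelson} on quantum correlations.

\section{The Comparison Criterion and Its Limits}

\subsection{Recording Plans}
\noindent Different subjects often have different covariates recorded, as in the split questionnaires of Raghunathan and Grizzle (1995)\cite{RG}. A \emph{plan} is a probability distribution $\mu$ on pairs $(A,B)$. Each subject receives a draw $(A^*,B^*)$ from $\mu$, independently of everything else, and the analyst adjusts for $Z_\mu=(A^*,B^*,I_{A^*},U,C_{B^*})$. Conditioning on the draw in (\ref{hahn}) shows that the bound for $Z_\mu$ is
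\[
V(\mu)=\sum_{A,B}\mu(A,B)V(A,B).
\]
Every vector of coefficients with sum zero is a positive multiple of a difference of two plans. Comparisons of two plans are therefore the same as linear inequalities whose coefficients sum to zero.

We say that $\nu$ \emph{extends} $\mu$ if the draws can be coupled so that every covariate recorded under $\mu$ is also recorded under $\nu$. Including both draws in $Z_\mu$ and in $Z_\nu$ leaves the bounds unchanged and makes $Z_\mu$ a part of $Z_\nu$. In this case, $V(\mu)\le V(\nu)$ says that including the extra covariates is harmful.

\subsection{Criteria for One Group of Predictors}
\noindent We call the law of $(I,U,D)$ the \emph{design}. We give one criterion for an unspecified design and one for a known design. For the latter, put
\begin{align*}
M_A(u)&=\begin{pmatrix}\E[1/p_A\mid U=u]-1&1\\1&\E[1/(1-p_A)\mid U=u]-1\end{pmatrix},\\
N_B(u)&=\sum_A\big(\nu(A,B)-\mu(A,B)\big)M_A(u).
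\end{align*}
Consider real positive semidefinite matrices $\Gamma$ made of $2\times2$ blocks $\Gamma_{B,B'}$, indexed by $B,B'\subseteq[l]$. Call such a matrix \emph{feasible} if $\Gamma_{B,B'}=\Gamma_{B,B}$ whenever $B'\subseteq B$.

\begin{theorem}
Consider the distributions satisfying Assumptions 1 and 2.
\begin{enumerate}
\item[(a)] $V(\mu)\le V(\nu)$ holds for all of them if and only if
\begin{equation}\label{crit}
\mu(\cA\times\cB)\le\nu(\cA\times\cB)\quad\text{for every up-set }\cA\text{ and every down-set }\cB.
\end{equation}
The criterion is unchanged if one requires $\eta\le p(I,U)\le1-\eta$ for a fixed $\eta\in(0,1/2)$. For rational plans given by lists of their nonzero entries, deciding (\ref{crit}) is coNP-complete.
\item[(b)] Fix a design with finite support and $0<p(I,U)<1$. Then $V(\mu)\le V(\nu)$ holds for all distributions with this design if and only if
\[
\sum_B\tr\big(N_B(u)\Gamma_{B,B}\big)\ge0
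\]
for every $u$ in the support of $U$ and every feasible $\Gamma$. For rational data this condition is decidable.
\end{enumerate}
\end{theorem}
(Proof in Appendix)

For example, let $k=l=1$, and suppose that each covariate is recorded on half of the subjects. By (\ref{crit}), recording both on the same half is always at least as good as recording them on opposite halves. This does not follow from (\ref{mono}).

\subsection{No Criterion for Two Groups of Predictors}
\noindent A \emph{game} consists of a finite question set $\mathcal X$, an answer set $[r]$, a rational probability distribution $\pi$ on $\mathcal X^2$, and a rule $w(x,y,a,b)\in\{0,1\}$. Its \emph{entangled value} $\omega^*$ is the supremum of
\begin{equation}\label{game}
\sum_{x,y,a,b}\pi(x,y)\,w(x,y,a,b)\,\langle\psi,(E_{x,a}\otimes E'_{y,b})\psi\rangle.
\end{equation}
Here $\psi$ is a unit vector in a tensor product of two finite-dimensional complex Hilbert spaces, and the operators are positive semidefinite with $\sum_aE_{x,a}=1$ and $\sum_bE'_{y,b}=1$. By Naimark's dilation, the supremum is unchanged if the operators are required to be orthogonal projections. We use the following result.

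\medskip
\noindent\textbf{Theorem} (Ji, Natarajan, Vidick, Wright and Yuen \cite{MIP}). \emph{There is an algorithm that maps each Turing machine to a game, such that $\omega^*=1$ if the machine halts on the empty input and $\omega^*\le1/2$ if it does not.}

\begin{theorem}
Let $m=2$. No algorithm decides, given the two groups and rational plans $\mu$ and $\nu$, whether $V(\mu)\le V(\nu)$ for all distributions satisfying Assumptions 1--3. This holds in each of the following settings.
\begin{enumerate}
\item[(a)] There are no instruments, and the design is unspecified.
\item[(b)] The plan $\nu$ extends $\mu$, and the design is fixed: $U$ is constant, the only instrument is a fair coin, and the propensity score is $1/4$ or $3/4$ according to that coin.
\end{enumerate}
\end{theorem}
(Proof in Appendix)

\begin{remark}
In (b), the causal graph consists of $I\to D\to Y$ and two disjoint complete acyclic graphs of predictors, all pointing to $Y$. In our reduction, the comparison is valid exactly when the machine does not halt. The valid comparisons are therefore not recursively enumerable, and no sound, mechanically checkable system of rules derives them all.
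\end{remark}

\section{Numerical Examples}
\noindent Both examples are exact calculations.

\subsection{An Impossible Table}
\begin{center}
\begin{tabular}{|c|cccc|}
\hline
$V(A,B)$&$B=\emptyset$&$B=1$&$B=2$&$B=12$\\
\hline
$A=\emptyset$&1&1&1&1\\
$A=1$&2&2&2&1\\
$A=2$&2&2&1&1\\
$A=12$&3&2&2&1\\
\hline
\end{tabular}

\medskip
Table 1. A table that obeys the known rules but is not a profile.
\end{center}
Table 1 satisfies (\ref{mono}) and (\ref{subst}). Here $H=V-1$, and for $i=j=1$ the middle expression in (\ref{bell}) equals $1+1-1-1-1+0=-1$. Hence neither this table nor any table close enough to it is a profile.

\subsection{A Gaussian Example}
\noindent Let $\xi$ and $\xi'$ be independent standard normal vectors in $\mathbb R^2$. For $\theta\in(0,\pi)$, let $a_1,\dots,a_4$ be the unit vectors at angles $0$, $\pi/4$, $\theta/2$ and $-\theta/2$. Take $U$ and $I$ constant, $p=1/2$, and
\[
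C_i=a_i\cdot\xi\quad(i=1,2),\qquad C_j=a_j\cdot\xi'\quad(j=3,4),\qquad Y^T=Y^C=\xi\cdot\xi'/\sqrt8.
\]
Then $V(B)=1-4\var(\E[Y^T\mid C_B])$. This equals $1$ if $B$ lies within one pair, $1-(a_i\cdot a_j)^2/2$ if $B=\{i,j\}$ meets both pairs, $1/2$ if $|B|=3$, and $0$ if $|B|=4$. Hence $J(12,34)=1$ and $\gamma_{ij}=2(a_i\cdot a_j)^2-1$, so that
\[
(\gamma_{13}+\gamma_{14},\ \gamma_{23}-\gamma_{24})=(2\cos\theta,\ 2\sin\theta).
\]
Equality holds in (\ref{circle}) for every $\theta$.

\section{Discussion}
\noindent The variance reduction and variance inflation theorems of \cite{ZJ} are part of a larger system of inequalities, which Theorem 1 describes completely. Theorem 2 does the same for independent groups of predictors. For covariates recorded according to a plan, the question of a general criterion then has two answers:
\begin{enumerate}
\item With no independence assumed among the predictors, there is a combinatorial criterion for an unspecified design and a semidefinite criterion for a known finite design.
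\item With two independent groups, there is no algorithmic criterion in either case.
\end{enumerate}

The question in \cite{ZJ} is informal, and plans are our way of making it precise. Theorem 5 concerns comparisons that must hold for every distribution in the model. It makes no claim about two fixed subsets of the covariates, or about a single fully specified distribution. All our results concern the bound (\ref{hahn}); estimators that exploit the independence assumptions can have smaller variance.

One problem remains open. Under $\eta\le p\le1-\eta$, Proposition 1 determines the profiles only up to an additive constant. This is enough to compare plans, but it does not give the exact set of profiles for a given $\eta$.

\section{Appendix}
\noindent We begin with two lemmas. The first is additive secret sharing \cite{BL}.

\begin{lemma}
Let $\cF$ be a family of nonempty subsets of $[l]$, and let $\zeta_F$, $F\in\cF$, be random variables. On an extension of the probability space there are $C_1,\dots,C_l$ such that
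\[
\E[R\mid U,C_B]=\E[R\mid U,(\zeta_F)_{F\in\cF,\,F\subseteq B}]
\]
for every $B$, and for every variable $U$ and integrable $R$ on the original space. The extension uses an independent randomization for each $F$. The variable $C_j$ depends only on the $\zeta_F$ with $j\in F$ and on their randomizations.
\end{lemma}
\begin{proof}
By a Borel injection, assume that $\zeta_F\in[0,1)$. Independently for each $F$, draw shares $(s_{F,j})_{j\in F}$ uniformly from $[0,1)^F$, subject to $\sum_js_{F,j}=\zeta_F$ modulo $1$. Any proper subfamily of these shares consists of independent uniform variables that are independent of the original space. Put $C_j=(s_{F,j})_{F\ni j}$.

The vector $C_B$ contains all shares of each $F\subseteq B$, and a proper subfamily of the shares of every other $F$. Delete one share of each $F\subseteq B$. What remains is independent of the original space, and together with $(\zeta_F)_{F\subseteq B}$ it generates the same $\sigma$-field as $C_B$. The claim follows.
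\end{proof}

\begin{lemma}
The set $\cQ$ has the following properties.
\begin{enumerate}
\item[(i)] It is a convex cone containing the nonnegative constants. If $q\in\cQ$, then $q-q([l])\in\cQ$.
\item[(ii)] If $C_{G_1},\dots,C_{G_m}$ are independent and $R$ is square integrable, then $B\mapsto\E\var(R\mid C_B)$ belongs to $\cQ$.
\item[(iii)] For every $q\in\cQ$ there is a triple $(U,C,R)$ satisfying Assumption 3, with $R$ real, square integrable and centered, such that $q(B)=\E\var(R\mid U,C_B)$. If all $P^g_\emptyset$ in (\ref{Q}) are zero, $U$ can be taken constant.
\item[(iv)] If $G_2,\dots,G_m$ are singletons, then $\cQ$ is finitely generated. For $m=1$ it is generated by the indicators of down-sets.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Scaling $\psi$ scales $q$. To add two functions, take direct sums of the spaces and projections within each group, and add the two vectors; they lie in orthogonal subspaces preserved by every $P_B$. Zero projections give the constants. Replacing $\psi$ by $P_{[l]}\psi$ gives $q-q([l])$.

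(ii) Let $\cH_g$ be the complex $L^2$ space of $C_{G_g}$, and let $P^g_B$ be conditional expectation given $C_B$. By independence, the $L^2$ space of $C$ is the tensor product of the $\cH_g$, and $P_B$ is conditional expectation given $C_B$ for every $B\subseteq[l]$. With $\psi=\E[R\mid C]$,
\[
\E\var(R\mid C_B)=\E\var(R\mid C)+\|\psi\|^2-\|P_B\psi\|^2.
\]
This belongs to $\cQ$ by (i).

(iii) Define linear isometries $\xi_g:\cH_g\to L^2$ by sending orthonormal bases to standard circular complex Gaussian variables, all independent. The restrictions of $\xi_g$ to orthogonal subspaces are independent. The map
\[
\Xi(f_1\otimes\dots\otimes f_m)=\xi_1(f_1)\cdots\xi_m(f_m)
\]
preserves inner products, so it extends to a linear isometry on the tensor product.

For $B\subseteq G_g$, let $\zeta^g_B$ be the sequence of values of $\xi_g$ on an orthonormal basis of the range of $P^g_B$. Then $\E[\xi_g(f)\mid\zeta^g_B]=\xi_g(P^g_Bf)$, and $\zeta^g_B$ almost surely determines $\zeta^g_{B'}$ for $B'\subseteq B$. By independence across groups, for $B\subseteq[l]$,
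\[
\E[\Xi\psi\mid\zeta^1_{B\cap G_1},\dots,\zeta^m_{B\cap G_m}]=\Xi P_B\psi.
\]
This holds first for elementary tensors, and then for all $\psi$ by linearity and continuity.

Multiplying $\xi_1$ by $\sqrt{-1}$ preserves its law. Hence $\E[\Xi\phi]=\E[(\Xi\phi)^2]=0$ for every $\phi$, and $\sqrt2\operatorname{Re}\Xi\phi$ has mean zero and variance $\|\phi\|^2$. Put
\[
R=\sqrt2\operatorname{Re}\Xi\psi,\qquad U=(\zeta^1_\emptyset,\dots,\zeta^m_\emptyset).
\]
Obtain $C$ from Lemma 3, applied to the variables $\zeta^g_F$ with $\emptyset\ne F\subseteq G_g$ and $1\le g\le m$. Then $\E[R\mid U,C_B]=\sqrt2\operatorname{Re}\Xi P_B\psi$, so $\E\var(R\mid U,C_B)=q(B)$. The pairs $(\zeta^g_\emptyset,C_{G_g})$ are independent across $g$, which gives Assumption 3.

(iv) For a singleton $G_g=\{j\}$, split $\cH_g$ into the ranges of $P^g_\emptyset$, $P^g_j-P^g_\emptyset$ and $1-P^g_j$. On these subspaces, $P^g_{B\cap G_g}$ acts as the scalar $1$, $\one\{j\in B\}$ and $0$, respectively. Splitting $\psi$ accordingly writes $q$ as a finite sum of terms
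\[
c-\one\{B_0\subseteq B\}\,e(B\cap G_1),
\]
where $B_0\subseteq[l]\setminus G_1$ and $e$ is increasing with values in $[0,c]$. By level sets, each term is a nonnegative combination of functions
\[
1-\one\{B_0\subseteq B\}\,\one\{B\cap G_1\in\mathcal U\},
\]
where $\mathcal U$ is an up-set of subsets of $G_1$, possibly empty. These finitely many functions belong to $\cQ$, as one sees by taking one-dimensional spaces. For $m=1$ they are exactly the indicators of down-sets.
\end{proof}

\begin{proof}[Proof of Theorems 1 and 2]
By Lemma 4(iv), Theorem 1 is the case $m=1$ of Theorem 2. By Lemma 4(i), $\cK$ is a convex cone.

\emph{Necessity.} Apply Lemma 4(ii) to the conditional law given $U$. Almost surely, $v_S$, $v_T$ and $v_C$ belong to $\cQ$. Where $v_T(\emptyset)=0$, the product $h_Tv_T$ vanishes identically. Elsewhere $h_T$ is almost surely finite, because $V([k],\emptyset)<\infty$, and so it is a nonnegative combination of indicators of up-sets. The same applies to $h_Cv_C$. The integrand in (\ref{decomp}) therefore lies in $\cK$ almost surely.

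The mean of an integrable random vector with values in a convex subset of a finite-dimensional space lies in that subset, even if the subset is not closed. Indeed, otherwise some hyperplane through the mean has the subset on one side. The vector then lies in this hyperplane almost surely, and induction on the dimension gives a contradiction. Hence $V\in\cK$.

\emph{Sufficiency.} We build two kinds of blocks and then add them. Given $q\in\cQ$, take $(U,C,R)$ from Lemma 4(iii). In both kinds of blocks, $(I,D)$ is independent of $(U,C,R)$ and the ATE is zero.

In a block of the first kind, $I$ is constant, $p=1/2$ and $Y^T=Y^C=R/2$. Then $S=R$ and $\Delta=0$, so by (\ref{decomp}) the profile is $q(B)$.

A block of the second kind also depends on a nontrivial up-set $\cA$ and a number $\tau\in(0,1)$. Let $\varepsilon$ be a fair random sign. Obtain $I_1,\dots,I_k$ from Lemma 3, with $[k]$ in place of $[l]$, $\cF=\cA$ and every $\zeta_F=\varepsilon$. Then $\varepsilon$ is a function of $I$, and $\E[\varepsilon\mid I_A]=\varepsilon\one\{A\in\cA\}$. Put
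\[
p(I,U)=\frac{1+\tau\varepsilon}{2},\qquad Y^T=-Y^C=\frac{\sqrt{1-\tau^2}}{2\tau}\,R.
\]
Here $p_\emptyset=1/2$, $S=0$ and $h_T(A)=h_C(A)=\one\{A\in\cA\}\,2\tau^2/(1-\tau^2)$. By (\ref{decomp}), the profile is
\begin{equation}\label{block}
\one\{A\in\cA\}\,q(B)+(\tau^{-2}-1)\var(R).
\end{equation}

To add $N$ blocks, take them independent, and let $K$ be an independent uniform variable on $[N]$. Let each $I_i$ and each $C_j$ be the list of its $N$ versions. Let $U$ consist of $K$ and the $N$ versions of the confounder. Take the treatment from block $K$, and take $\sqrt N$ times the potential outcomes of block $K$. Assumptions 1--3 and $I\perp U$ hold. Since every block has ATE zero, conditioning on $K$ in (\ref{hahn}) shows that the new profile is the sum of the $N$ profiles.

Now let $V\in\cK$ be strictly positive, and put $c=V(\emptyset,[l])>0$. The only up-set containing $\emptyset$ is the family of all subsets. By Lemma 4(i), we can therefore write
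\[
V(A,B)=c+q_0(B)+\sum_{\cA\text{ nontrivial}}\one\{A\in\cA\}\,q_{\cA}(B),\qquad q_0,q_{\cA}\in\cQ.
\]
Use one block of the second kind for each nontrivial $\cA$. Choose $\tau$ so close to $1$ that the constants in (\ref{block}) have sum $c'\le c$. Add a block of the first kind with $q=q_0+c-c'$. The resulting profile is exactly $V$.
\end{proof}

\begin{proof}[Proof of Corollary 1]
Every $\one_{\cA\times\cB}$ satisfies (\ref{mono}) and (\ref{subst}), so every profile does. Conversely, let $V$ be positive and satisfy these inequalities. If $k=0$ or $l=0$, level sets give (\ref{rect}). If $k=1$, write
\[
V(A,B)=V(\emptyset,B)+\one\{A=\{1\}\}\,[V(1,B)-V(\emptyset,B)].
\]
Both functions of $B$ are nonnegative and decreasing, so (\ref{rect}) holds. If $l=1$, use $V(A,B)=V(A,1)+\one\{B=\emptyset\}[V(A,\emptyset)-V(A,1)]$ in the same way.

Let $k=l=2$. We have
\[
V(A,B)=V(\emptyset,B)+[V(A,12)-V(\emptyset,12)]+H(A,B),
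\]
and the first two terms have the form (\ref{rect}). By the observation after the definition of $H$, the function $V$ has the form (\ref{rect}) if and only if $H$ is a nonnegative combination of the $\one_{\cA\times\cB}$ with both families nontrivial. Such pairs of families correspond bijectively to the vectors $(x_1,x_2,y_1,y_2)\in\{0,1\}^4$, through $x_i=\one\{\{i\}\in\cA\}$ and $y_j=\one\{\{j\}\in\cB\}$. For the corresponding function,
\[
H(12,\emptyset)=1,\qquad H(i,\emptyset)=x_i,\qquad H(12,j)=y_j,\qquad H(i,j)=x_iy_j.
\]
The remaining entries of $H$ are zero for every $V$.

We now use the theorem of Fine (1982)\cite{Fine}. It states that numbers $a_i,b_j,c_{ij}$ equal $\E x_i,\E y_j,\E x_iy_j$ for some law on $\{0,1\}^4$ if and only if, for all $i$ and $j$,
\begin{gather*}
c_{ij}\ge0,\qquad a_i-c_{ij}\ge0,\qquad b_j-c_{ij}\ge0,\qquad1-a_i-b_j+c_{ij}\ge0,\\
0\le a_i+b_j-c_{ij}-c_{ij'}-c_{i'j}+c_{i'j'}\le1.
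\end{gather*}
If $H(12,\emptyset)>0$, apply this to $H/H(12,\emptyset)$. The first line consists of instances of (\ref{subst}), and the second line is (\ref{bell}). If $H(12,\emptyset)=0$, then (\ref{subst}) forces $H=0$, and there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Proposition 1]
(a) In the construction above, fix $\tau=1-2\eta$ and do not compensate for the constants in (\ref{block}).

(b) Let $I_1,\dots,I_k$ be independent Bernoulli variables with mean $\rho\in(0,1)$, common to all blocks. Replace a block of the second kind by the following one. For $\delta\in(0,1/2)$, let $p=\delta$ if $\{i:I_i=0\}\in\cA$, and let $p=1/2$ otherwise. Take $Y^T=\sqrt\delta R$ and $Y^C=0$. By (\ref{hahn}), the profile is $\delta\,\E[1/p_A]\,q(B)+O(\delta)$.

If $A\in\cA$, then $p_A=\delta$ whenever $I_A=0$, so $(1-\rho)^k\le\delta\,\E[1/p_A]\le1$. If $A\notin\cA$, then $p=1/2$ whenever all instruments outside $A$ equal $1$, so $p_A\ge\rho^k/2$. Take $\delta=\rho^{k+1}$ and let $\rho\to0$. The profile tends to $\one\{A\in\cA\}q(B)$. The blocks are added as before, without duplicating the instruments.
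\end{proof}

\begin{proof}[Proof of Theorem 3]
If at most one group has more than one member, then $\cK$ is finitely generated by Lemma 4(iv). Otherwise, label the predictors so that $1,2\in G_1$ and $3,4\in G_2$. For $V\in\cK$ and fixed $A$, the function $V(A,\cdot)$ belongs to $\cQ$; represent it as in (\ref{Q}). Write $\tilde P^g_B=P^g_B-P^g_\emptyset$, which is again a projection, and put
\[
\phi=(\tilde P^1_{12}\otimes\tilde P^2_{34}\otimes P^3_\emptyset\otimes\dots\otimes P^m_\emptyset)\psi.
\]
Let each operator act on its own factor. Then $J(B,B')=\langle\phi,\tilde P^1_B\tilde P^2_{B'}\phi\rangle$, and in particular $J(12,34)=\|\phi\|^2$. The operators $O_i=2\tilde P^1_i-1$ for $i=1,2$, and $O_j=2\tilde P^2_j-1$ for $j=3,4$, are self-adjoint isometries. They satisfy $\gamma_{ij}=\langle O_i\phi,O_j\phi\rangle$. By the Cauchy--Schwarz inequality and the parallelogram law,
\[
(\gamma_{13}+\gamma_{14})^2+(\gamma_{23}-\gamma_{24})^2\le\|\phi\|^2\big(\|(O_3+O_4)\phi\|^2+\|(O_3-O_4)\phi\|^2\big)=4\|\phi\|^4.
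\]
This is (\ref{circle}).

Thus the linear map $V\mapsto(\gamma_{13}+\gamma_{14},\ \gamma_{23}-\gamma_{24},\ 2J(12,34))$ sends $\cK$ into a circular cone. By Section 5.2, with all other predictors constant, the image contains infinitely many extreme rays of that cone. These are also extreme rays of the image. So the image is not polyhedral, and neither is $\cK$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
(a) Sufficiency follows from (\ref{rect}). By Proposition 1(a), every $\one_{\cA\times\cB}$ differs by a constant from a profile with $\eta\le p\le1-\eta$. Constants cancel in $V(\nu)-V(\mu)$, so (\ref{crit}) is necessary, with or without the restriction on $p$.

If $(\cA,\cB)$ violates (\ref{crit}), replace each family by the one generated by those of its members that occur in the supports of the plans. The probabilities do not change. This gives a certificate of polynomial size, so the problem is in coNP.

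For hardness, we use the result of Peeters (2003)\cite{Peeters}: it is NP-complete to decide whether a bipartite graph has a complete bipartite subgraph with more than $t$ edges. Let the two sides be $[k]$ and $[l]$, with $k,l\ge2$. Put $a_{ij}=1$ on edges and $a_{ij}=-kl$ elsewhere, and consider
\[
t\,H([k],\emptyset)-\sum_{i,j}a_{ij}H(\{i\},\{j\})\ge0.
\]
As an inequality in $V$, this has $O(kl)$ nonzero coefficients, and they sum to zero. It is therefore a comparison of two plans of polynomial size. On $\one_{\cA\times\cB}$, its left side is zero if either family is trivial. Otherwise it equals $t-\sum a_{ij}x_iy_j$, with $x_i$ and $y_j$ defined as in the proof of Corollary 1. Since $k,l\ge2$, all binary vectors $x$ and $y$ occur. The inequality is thus valid exactly when no complete bipartite subgraph has more than $t$ edges.

(b) Let $r_B$ be the column vector of residuals of $(Y^T,Y^C)$ given $(U,C_B)$. Identity (\ref{decomp}) can be written as
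\[
V(A,B)=\var(\Delta)+\E\tr\big(M_A(U)\,\E[r_Br_B^\top\mid U]\big).
\]
Consequently,
\begin{equation}\label{diff}
V(\nu)-V(\mu)=\E\sum_B\tr\big(N_B(U)\,\E[r_Br_B^\top\mid U]\big).
\end{equation}
For $B'\subseteq B$, the difference $r_{B'}-r_B$ is a function of $(U,C_B)$. The matrix with blocks $\E[r_Br_{B'}^\top\mid U=u]$ is therefore feasible. This proves sufficiency.

Conversely, suppose that the condition fails at some $u$ and $\Gamma$. Write $\Gamma$ as the Gram matrix of vectors $z_{B,d}$, $d=1,2$, in a Euclidean space. Let $\Pi_B$ be the orthogonal projection onto the span of
\[
\{z_{\emptyset,d}-z_{B',d}:\ B'\subseteq B,\ d=1,2\}.
\]
These spans increase with $B$, and $\Pi_\emptyset=0$. By feasibility, $z_{B,d}$ is orthogonal to the span, while $z_{\emptyset,d}-z_{B,d}$ lies in it. Hence $(1-\Pi_B)z_{\emptyset,d}=z_{B,d}$.

Let $\xi$ be a standard normal vector independent of $(I,U,D)$. Obtain $C$ from Lemma 3 with $\zeta_F=\Pi_F\xi$ for all nonempty $F$, and put
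\[
(Y^T,Y^C)=\one\{U=u\}\,(z_{\emptyset,1}\cdot\xi,\ z_{\emptyset,2}\cdot\xi).
\]
Assumptions 1 and 2 hold, and $\E[r_Br_B^\top\mid U]=\one\{U=u\}\Gamma_{B,B}$. So (\ref{diff}) is negative.

For rational data, the condition is a first-order sentence over the real numbers. Such sentences are decidable by the theorem of Tarski (1951)\cite{Tarski}.
\end{proof}

\begin{proof}[Proof of Theorem 5]
Given a Turing machine, compute the game of Section 4.3. Let $G_1$ and $G_2$ be disjoint copies of $\mathcal X\times[r]$. For $0\le a,b\le r$, put $B_{x,a}=\{x\}\times[a]\subseteq G_1$ and $B'_{y,b}=\{y\}\times[b]\subseteq G_2$. Define
\begin{align*}
L(q)=\sum_{x,y}\sum_{a,b=1}^r\pi(x,y)\,w(x,y,a,b)\big[\,&q(B_{x,a-1}\cup B'_{y,b})+q(B_{x,a}\cup B'_{y,b-1})\\
&-q(B_{x,a}\cup B'_{y,b})-q(B_{x,a-1}\cup B'_{y,b-1})\big].
\end{align*}
Thus $L(q)=\sum_Bc_Bq(B)$, where the $c_B$ are computable rational numbers with sum zero.

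\emph{Step 1: an upper bound.} We claim that
\begin{equation}\label{Lbound}
L(q)\le\omega^*\big(q(\emptyset)-q([l])\big)\qquad\text{for all }q\in\cQ.
\end{equation}
Represent $q$ as in (\ref{Q}), and put
\[
E_{x,a}=P^1_{B_{x,a}}-P^1_{B_{x,a-1}},\qquad E'_{y,b}=P^2_{B'_{y,b}}-P^2_{B'_{y,b-1}}.
\]
For each question, these are mutually orthogonal projections, because the ranges are nested. Moreover $L(q)=\langle\psi,\Omega\psi\rangle$, where
\[
\Omega=\sum_{x,y,a,b}\pi(x,y)\,w(x,y,a,b)\,E_{x,a}\otimes E'_{y,b}.
\]

We have $\langle\phi,\Omega\phi\rangle\le\omega^*\|\phi\|^2$ for every $\phi$. To see this, add $1-\sum_aE_{x,a}$ to $E_{x,1}$, and do the same for the second player. This can only increase $\Omega$. If $\phi$ lies in a tensor product of finite-dimensional subspaces, compressing the operators to these subspaces gives operators allowed in (\ref{game}), with the same value. Such vectors $\phi$ are dense, so the bound holds for all $\phi$.

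Take $\phi=((1-P^1_\emptyset)\otimes1)\psi$. Every $E_{x,a}$, as first defined, is orthogonal to $P^1_\emptyset$, so $L(q)=\langle\phi,\Omega\phi\rangle$. Also
\[
\|\phi\|^2=\|\psi\|^2-\|(P^1_\emptyset\otimes1)\psi\|^2\le q(\emptyset).
\]
Hence $L(q)\le\omega^*q(\emptyset)$. Applying this to $q-q([l])\in\cQ$ gives (\ref{Lbound}).

\emph{Step 2: a witness.} Suppose that the machine halts. Choose projections and a unit vector for which (\ref{game}) exceeds $3/4$. For $B\subseteq G_1$, let $P^1_B$ project onto the sum of the ranges of the $E_{x,a}$ with $(x,a)\in B$. Define $P^2_B$ in the same way. The ranges increase with $B$, and
\[
P^g_\emptyset=0,\qquad P^g_{G_g}=1,\qquad P^1_{B_{x,a}}-P^1_{B_{x,a-1}}=E_{x,a},\qquad P^2_{B'_{y,b}}-P^2_{B'_{y,b-1}}=E'_{y,b}.
\]
We obtain $q^*\in\cQ$ with $q^*(\emptyset)=1$, $q^*([l])=0$ and $L(q^*)>3/4$. By Lemma 4(iii), $q^*(B)=\E\var(R\mid C_B)$ for some $(C,R)$ with independent groups.

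\emph{Step 3: setting (a).} With $k=0$, every profile lies in $\cQ$ by Theorem 2. Consider
\[
\tfrac34\big(V(\emptyset)-V([l])\big)-L(V)\ge0.
\]
Its coefficients are rational and sum to zero, so it is a comparison of two computable rational plans. If the machine does not halt, it holds for all profiles by (\ref{Lbound}). If the machine halts, it fails for $q^*$, which is the profile of a block of the first kind.

\emph{Step 4: setting (b).} For this design, $p_\emptyset=1/2$, $S=Y^T+Y^C$ and $h_T(1)=h_C(1)=2/3$. Put $q=v_S$, which belongs to $\cQ$ by Lemma 4(ii). By (\ref{decomp}),
\begin{align*}
V(\emptyset,B)&=\var(\Delta)+q(B),\\
V(1,\emptyset)-V(\emptyset,\emptyset)&=\tfrac23\big(\var(Y^T)+\var(Y^C)\big)=\tfrac13\big(q(\emptyset)+\var(\Delta)\big).
\end{align*}
Let $c_B^+$ and $c_B^-$ be the positive and negative parts of $c_B$, and let $\kappa=\sum_Bc_B^+=\sum_Bc_B^-$. Give the following weights to moves that add covariates:
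\begin{align*}
(\emptyset,B)&\to(\emptyset,[l])&&\text{weight }c_B^+\text{ for each }B,\\
(\emptyset,\emptyset)&\to(\emptyset,B)&&\text{weight }c_B^-\text{ for each }B,\\
(\emptyset,\emptyset)&\to(\{1\},\emptyset)&&\text{weight }3\kappa+9/4.
\end{align*}
The total weight is $t=5\kappa+9/4$. Draw a move with probability proportional to its weight, and let $\mu$ and $\nu$ be the laws of its start and its end. These are computable rational plans, $\nu$ extends $\mu$, and
\[
t\big(V(\nu)-V(\mu)\big)=\big(\kappa+\tfrac34\big)\big(q(\emptyset)+\var(\Delta)\big)-\kappa\big(q(\emptyset)-q([l])\big)-L(q).
\]
If the machine does not halt, then by (\ref{Lbound}) the right side is at least $q(\emptyset)/4\ge0$ for every distribution. If the machine halts, take $(C,R)$ from Step 2, independent of $(I,D)$, and put $Y^T=Y^C=R/2$. The right side is then $3/4-L(q^*)<0$.

In both settings, the comparison is valid if and only if the machine does not halt. An algorithm for either setting would therefore solve the halting problem.
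\end{proof}

\begin{thebibliography}{99}
\bibitem{BL} J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In \emph{Advances in Cryptology, CRYPTO '88}, 27--35. Springer, 1990.
\bibitem{Brookhart} M. A. Brookhart, S. Schneeweiss, K. J. Rothman, R. J. Glynn, J. Avorn and T. St\"urmer. Variable selection for propensity score models. \emph{American Journal of Epidemiology}, 163:1149--1156, 2006.
\bibitem{CH} J. F. Clauser and M. A. Horne. Experimental consequences of objective local theories. \emph{Physical Review D}, 10:526--535, 1974.
\bibitem{Cover} T. M. Cover and J. M. Van Campenhout. On the possible orderings in the measurement selection problem. \emph{IEEE Transactions on Systems, Man, and Cybernetics}, 7:657--661, 1977.
\bibitem{ES} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Annals of Statistics}, 9:586--596, 1981.
\bibitem{Fine} A. Fine. Hidden variables, joint probability, and the Bell inequalities. \emph{Physical Review Letters}, 48:291--295, 1982.
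\bibitem{Hahn1998} J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66:315--331, 1998.
\bibitem{Hahn2004} J. Hahn. Functional restriction and efficiency in causal inference. \emph{Review of Economics and Statistics}, 86:73--76, 2004.
\bibitem{HPM} L. Henckel, E. Perkovi\'c and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. \emph{Journal of the Royal Statistical Society B}, 84:579--599, 2022.
\bibitem{HIR} K. Hirano, G. W. Imbens and G. Ridder. Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica}, 71:1161--1189, 2003.
\bibitem{MIP} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383, 2020. Short version in \emph{Communications of the ACM}, 64(11):131--138, 2021.
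\bibitem{Li} C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. \emph{IEEE Transactions on Information Theory}, 69:3493--3510, 2023.
\bibitem{Okubo} S. Okubo. Optimal covariate adjustment beyond the average treatment effect: treated-population and overlap-weighted estimands. arXiv:2609.11222, 2026.
\bibitem{Peeters} R. Peeters. The maximum edge biclique problem is NP-complete. \emph{Discrete Applied Mathematics}, 131:651--654, 2003.
\bibitem{RG} T. E. Raghunathan and J. E. Grizzle. A split questionnaire survey design. \emph{Journal of the American Statistical Association}, 90:54--63, 1995.
\bibitem{RVG} J. M. Robins, T. J. VanderWeele and R. D. Gill. A proof of Bell's inequality in quantum mechanics using causal interactions. \emph{Scandinavian Journal of Statistics}, 42:329--335, 2015.
\bibitem{RS} A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{Journal of Machine Learning Research}, 21(188):1--86, 2020.
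\bibitem{Runge} J. Runge. Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. In \emph{Advances in Neural Information Processing Systems 34}, 2021.
\bibitem{SSR} E. Smucler, F. Sapienza and A. Rotnitzky. Efficient adjustment sets in causal graphical models with hidden variables. \emph{Biometrika}, 109:49--65, 2022.
\bibitem{Tarski} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{Tsirelson} B. S. Tsirelson. Quantum generalizations of Bell's inequality. \emph{Letters in Mathematical Physics}, 4:93--100, 1980.
\bibitem{Uffink} J. Uffink. Quadratic Bell inequalities as tests for multipartite entanglement. \emph{Physical Review Letters}, 88:230406, 2002.
\bibitem{Uniform} Uniformly optimal nonparametric adjustment: a complete graphical characterization. arXiv:2612.33308, 2026.
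\bibitem{ZJ} K. Zhou and J. Jia. Variance reduction for causal inference. arXiv:2109.05150, 2021.
\end{thebibliography}
\end{document}
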